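# Private Coresets, One Query at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private coreset must answer all $k$-median queries simultaneously. We ask how far its additive error can fall if each fixed query need only be answered with probability $3/4$. We work with pure $\alpha$-differential privacy, $\alpha\le1$, for $n$ points in the unit ball of $\Re^d$, and allow a constant approximation factor $c>1$.

For every fixed $d\ge3$, the optimal error of a private data structure is $\Theta(k^{1/2-1/d}/\alpha)$. This is a factor $\sqrt k$ below what simultaneous accuracy requires. In the plane, a coreset with signed weights has error $O(\log^{3/2}n/\alpha)$ for every $k$, while nonnegative weights force $\Omega(\sqrt k/\alpha)$ already for $n=\Theta(k/\alpha)$.

Our main result is that the $\sqrt k$ saving breaks down in logarithmic dimension. For $d\ge\log_2k$ and large constant $c$, the optimal error is $k^{1/2+\Theta(1/c^2)}/\alpha$. For $c$ below an absolute constant $c_0>1$, and $d$ at least a large multiple of $\log k$, the error is $\Omega(k\log k/\alpha)$, which is tight up to a factor polylogarithmic in $nk$. These lower bounds hold for all $n\ge k\ln(3k)/\alpha$, with no restriction on running time or output format.

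**Keywords:** Coresets, differential privacy, lower bounds, locality sensitive hashing.

## 1. INTRODUCTION

Differential privacy [7] allows a summary of sensitive data to be published once and consulted indefinitely. For a set $P$ of locations, a basic question to put to such a summary is how well a set $Q$ of $k$ facilities would serve them. The answer is the $k$-median cost
$$Q(P)=\sum_{p\in P}\mathrm{dist}(p,Q).$$
Feldman, Fiat, Kaplan and Nissim [8] introduced *private coresets* for this purpose. These are weighted point sets, computed privately, that approximate $Q(P)$ for every $Q$ up to a multiplicative error and an additive error $\beta$. They proved that an additive error cannot be avoided.

**Per-Query Accuracy.**

Two details of [8] motivate this work. First, its coresets may have negative weights. Second, a footnote to the proof of its Theorem 4.5, on points on a line, remarks without proof that the error can be improved for one specific query.

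The two details are related. Signed noise can cancel across the $k$ clusters of a fixed query, so one might hope to save a factor $\sqrt k$. The lower bound of [8] does not exclude this, since it chooses a query after looking at the coreset. We show that the saving is real in low dimension and that a coreset needs negative weights to obtain it. In high dimension we show that no data structure obtains all of it.

### 1.1 Our Contributions

The table gives bounds on $\alpha\beta$ for a fixed approximation factor $c>1$ and large $k$. Leading constants may depend on $c$, and in the third row on $d$. The symbols $A$ and $c_0>1$ denote absolute constants. Per-query lower bounds assume $n\ge k\ln(3k)/\alpha$. The last column is for $n=k\lfloor d/\alpha\rfloor$.

| Setting | Per query, lower bound | Per query, upper bound | All queries, or nonnegative weights |
|---|---|---|---|
| $d=1$ | $\Omega(1)$ | $O(1)$ | $\Omega(1)$ |
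| $d=2$ | $\Omega(1)$ | $O(\log^{3/2}k)$ | $\Omega(\sqrt k)$ |
| fixed $d\ge3$ | $\Omega(k^{1/2-1/d})$ | $O(k^{1/2-1/d})$ | $\Omega(k^{1-1/d})$ |
| $d\ge\log_2k$, $c\ge7680$ | $k^{1/2+\Omega(1/c^2)}$ | $k^{1/2+O(1/c^2)}$ | $\Omega(kd)$ |
| $d\ge A\ln k$, $c\le c_0$ | $\Omega(k\log k)$ | $k\,\mathrm{polylog}(nk)$ | $\Omega(kd)$ |

1. **A lower bound beyond $\sqrt k$:** Our main result is Theorem 6.1. We plant query centers near the private points, and adjust the other centers so that the planting is invisible to low degree statistics. Privacy is then enough to hide what remains. For large $c$ this yields an extra exponent of order $1/c^2$, as in Euclidean locality sensitive hashing. For $c$ close to $1$ we plant centers in pairs, which cancels a second order term and gives $\Omega(k\log k/\alpha)$.

2. **Nearly matching constructions:** Sections 3–5 give the upper bounds. They combine standard tools and show how tight the lower bound is. For $d\le2$ there is a version whose output is an ordinary signed coreset. The other constructions output more general data structures. We claim polynomial running time only for fixed $d$.

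3. **Negative weights are necessary:** A coreset with nonnegative weights has error $\Omega(dk^{1-1/d}/\alpha)$, even per query (Claim 2.3). In the plane this separates signed from nonnegative coresets unconditionally.

We have not optimized constants. Our $c_0$ is extremely close to $1$, and the two constants in the exponent $\Theta(1/c^2)$ are far apart. Polylogarithmic gaps remain in the second and last rows of the table.

**An Application.**

One use of private coresets proposed in [8] is the comparison of alternative facility plans. Suppose that $T\ge2$ plans are chosen without reference to the published summary. Splitting the privacy budget among $O(\log T)$ copies and taking medians answers all of them, at $O(\log T)$ times the per-query error. The publisher need not know the plans. In the plane the error is therefore polylogarithmic in both $k$ and $T$.

### 1.2 Related Work

For simultaneous accuracy, the reduction of [8] and the coresets of [5] give error $\tilde O(kd/\alpha)$ for constant $c>1$, as noted by Ghazi et al. [10], who prove computational hardness for $k$-means coresets. Efficient low dimensional constructions appear in [6, 11]. The lower bounds of [4, 12, 20] concern algorithms that output good centers. They do not apply here, because a per-query summary need not reveal any good center.

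Per-query accuracy is a standard guarantee for private kernel density and distance data structures [3, 21]. Closest to our setting is the work of Backurs et al. [3]. Improving on Huang and Roth [14], they obtain dimension-free error for Euclidean queries with $k=1$. We know of no earlier study of the dependence on $k$ under this guarantee.

The closest lower bound is the $\tilde\Omega(\sqrt k)$ bound of McGregor et al. [16] for two-party private inner products of length $k$. We use their observation that a random record stays unpredictable given a private output, and Lemma 6.2 is a simple one-way analogue of their result. Fourier analysis of noise on the cube underlies the hashing lower bounds of [17, 18]. Second moment calculations for mixtures [15] and moment matching for Poisson samples [22] are standard in statistics. The new ingredients in Section 6 are the compensated planting and its use in a hybrid argument.

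Section 4 combines multiscale noisy counts, as in [3, 23], with the zero-sum noise of [8] and the exponential grids of [13]. Section 5 uses random balls [1] and probes many buckets per query [19]. Hashing was applied to private near neighbor counting in [2].

## 2. DEFINITIONS

The input $P$ is a multiset of $n$ points in the unit ball of $\Re^d$, and $n$ is public. Two inputs are *neighboring* if they differ by the replacement of one point. A *query* is a nonempty set $Q\subset\Re^d$ of at most $k$ points. Throughout, $0<\alpha\le1$.

**DEFINITION 2.1 ([7]).** *An algorithm $\mathcal A$ is $\alpha$-differentially private if $\Pr[\mathcal A(P)\in E]\le e^\alpha\Pr[\mathcal A(P')\in E]$ for all events $E$ and all neighboring $P,P'$.*

The tools that we use are collected in Appendix A.

**DEFINITION 2.2.** *Let $c\ge1$. An $(\alpha,c,\beta)$ per-query sanitization is an $\alpha$-differentially private algorithm that outputs a function $F$ from queries to reals, such that for every $P$ and every $Q$,*
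$$\Pr\big[\,Q(P)-\beta\le F(Q)\le c\,Q(P)+\beta\,\big]\ge3/4.$$
*It is a per-query coreset scheme if its output is a finite set $C$ with weights $w$, and $F(Q)=Q(C):=\sum_{z\in C}w(z)\,\mathrm{dist}(z,Q)$.*

A guarantee $|F(Q)-Q(P)|\le\epsilon Q(P)+\beta$ with $\epsilon\le1/2$ takes this form after dividing $F$ by $1-\epsilon$. The factor is then at most $1+4\epsilon$ and the additive error at most $2\beta$.

We will use the following placement of points. For an integer $B\ge1$, put $r=B^{-1/d}/8$. Comparing volumes shows that there are points
$$z_1,\dots,z_B\quad\text{with}\quad\|z_b\|\le1/2,\qquad\|z_b-z_{b'}\|\ge4r\ \ (b\ne b').\tag{1}$$

Our first claim shows what nonnegative weights cost.

**CLAIM 2.3.** *Let $n=k\lfloor d/\alpha\rfloor$. For every $c$, an $(\alpha,c,\beta)$ per-query coreset scheme with nonnegative weights has $\beta=\Omega(dk^{1-1/d}/\alpha)$.*

PROOF. Use (1) with $B=k$. In each annulus $r/2\le\|x-z_b\|\le r$ choose a maximal $(r/1000)$-separated set of *sites*. By volume it has at least $500^d$ elements. Choose a uniform site $x_b$ in each annulus, independently, and let $P$ contain $\lfloor d/\alpha\rfloor$ copies of each. For $Q=\{x_b\}$ and $Q'=\{z_b\}$ we have $Q(P)=0$ and $Q'(P)\ge nr/2$.

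Condition on the output $C$, and let $W$ be its total weight. By Fact A.2, each site belongs to $Q$ with probability at most $e^d/500^d\le1/100$. A point of $C$ is closer than $r/2000$ to at most one site. By Markov's inequality, with probability at least $0.98$, half of the weight is at distance at least $r/2000$ from $Q$. In that case $Q(C)\ge Wr/4000$, and so
$$Q'(C)\le Q(C)+Wr\le4001\,Q(C).$$
With positive probability this holds and both queries are answered correctly. Then $nr/2-\beta\le4001\beta$. □

The same bound, divided by $c$, applies to any sanitization that is correct on all queries simultaneously with probability $3/4$. Choose an input $P'$ for which $F$ is correct on all queries, if there is one, and give its points weight $c$. This is a nonnegative coreset scheme with parameters $(\alpha,c^2,2c\beta)$.

## 3. A DIMENSION-FREE UPPER BOUND

Per-query accuracy always removes the dependence on $d$. This follows from two known results.

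**THEOREM 3.1 ([8, Claim 3.1]).** *If $k$-median has coresets of size $s$ with multiplicative error $\epsilon$, then there is an $\alpha$-differentially private scheme in the unit ball of $\Re^m$ that, with probability $0.9$, satisfies $|Q(C)-Q(P)|\le\epsilon Q(P)+O(sm\log(2n)/\alpha)$ for all queries simultaneously.*

**THEOREM 3.2 ([5]).** *Euclidean $k$-median has coresets with multiplicative error $\epsilon$ and size $k\cdot\mathrm{poly}(\log(2k),1/\epsilon)$, in every dimension.*

**COROLLARY 3.3.** *For all $d$ and $0<\epsilon\le1$ there is an $(\alpha,1+\epsilon,\beta)$ per-query sanitization with $\beta=k\cdot\mathrm{poly}(\log(2nk),1/\epsilon)/\alpha$. It is not necessarily efficient.*

PROOF. Let $\epsilon'=\epsilon/20$. Draw a Gaussian projection $\Pi$ to dimension $m=O(\epsilon^{-2}\log(2nk))$. Project the points, and replace each image of norm above $2$ by the origin. Apply the two theorems with accuracy $\epsilon'$ in the ball of radius $2$, and publish $\Pi$ and the resulting $C$. This is private for every fixed $\Pi$. Answer $Q$ by the cost of $\Pi Q$ on $C$.

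For fixed $P$ and $Q$, with probability $0.9$ the lengths of all vectors $p$ and $p-q$ are preserved within $1\pm\epsilon'$ (Fact A.3). Then no point is replaced. So with probability $0.8$ the answer has relative error at most $3\epsilon'$ and the stated additive error. □

## 4. EFFICIENT CONSTRUCTIONS IN LOW DIMENSION

**THEOREM 4.1.** *The following $\alpha$-differentially private schemes exist, and run in polynomial time for fixed $d$.*

1. *Signed per-query coresets with $c=1$, for queries of any size, with $\beta=O(1/\alpha)$ if $d=1$ and $\beta=O(\log^{3/2}(2n)/\alpha)$ if $d=2$.*
2. *For $0<\epsilon\le1/2$, per-query sanitizations with $c=1+4\epsilon$, with $\beta=O(\log^{3/2}(k/\epsilon)/\alpha)$ if $d=2$ and $\beta=O(1/\epsilon)^{d/2}\,k^{1/2-1/d}/\alpha$ if $d\ge3$.*

**The Construction.**

Let $J=\lceil\log_2(2n)\rceil$ and $E_0=\{0\}$. For $1\le j\le J$ let $E_j$ be a maximal $2^{-j}$-separated subset of the unit ball. Write $p_j$ for a point of $E_j$ nearest to $p$, with ties broken by a fixed rule.

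A *dipole* of level $j$ is a pair $(u,v)\in E_j\times E_{j-1}$ with $\|u-v\|\le3\cdot2^{-j}$. Its count $w(u,v)$ is the number of $p\in P$ with $(p_j,p_{j-1})=(u,v)$. For every dipole publish
$$w^*(u,v)=w(u,v)+\mathrm{Lap}(2/\alpha_j),$$
where $\sum_j\alpha_j\le\alpha$. Each point is counted once per level, so Fact A.1 gives privacy. The estimate is
$$F(Q)=n\,\mathrm{dist}(0,Q)+\sum_{(u,v)}w^*(u,v)\big(\mathrm{dist}(u,Q)-\mathrm{dist}(v,Q)\big).\tag{2}$$
For part 1 the sum is over all dipoles, so (2) is the cost of a signed coreset. For part 2 put $\Gamma=2+6/\epsilon$, and keep a dipole of level $j$ only if $\mathrm{dist}(v,Q)\le\Gamma2^{-j}$.

PROOF OF THEOREM 4.1. We bound the bias and the noise separately.

*The bias.* With exact counts and all dipoles, (2) telescopes to $\sum_p\mathrm{dist}(p_J,Q)$, which is within $1$ of $Q(P)$. If the level $j$ dipole of $p$ is dropped, then $\mathrm{dist}(p,Q)>(\Gamma-2)2^{-j}$. Its term has absolute value at most $3\cdot2^{-j}$. The dropped terms of $p$ thus total at most $6\,\mathrm{dist}(p,Q)/(\Gamma-2)=\epsilon\,\mathrm{dist}(p,Q)$.

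*The noise.* A ball of radius $R$ contains at most $(1+2^{j+1}R)^d$ points of $E_j$. Hence at most $14^d\min(2^{jd},k\Gamma^d)$ dipoles of level $j$ are kept, where $\Gamma=\infty$ in part 1. The noise in (2) has mean zero and variance at most
$$72\cdot14^d\sum_j4^{-j}\min(2^{jd},k\Gamma^d)\,\alpha_j^{-2}.\tag{3}$$
In part 1, take $\alpha_j=\alpha2^{-j/4}/6$ for $d=1$ and $\alpha_j=\alpha/J$ for $d=2$. Then (3) is $O(\alpha^{-2})$ and $O(J^3\alpha^{-2})$ respectively.

In part 2, define the real number $h$ by $2^{hd}=k\Gamma^d$. For $d=2$ take $\alpha_j=\alpha\min(1,2^{(h-j)/2})/(h+4)$, so that (3) is $O(h^3\alpha^{-2})$. For $d\ge3$ take $\alpha_j=\alpha2^{-|j-h|/4}/13$. Since
$$4^{-j}\min(2^{jd},2^{hd})\le2^{h(d-2)}2^{-|j-h|},$$
the variance is $O(14^d\Gamma^{d-2}k^{1-2/d}\alpha^{-2})$. Chebyshev's inequality finishes each case. □

## 5. LARGE APPROXIMATION FACTORS

**THEOREM 5.1.** *For all $k,d,n$ and every $c\ge7680$, there is an $(\alpha,c,\beta)$ per-query sanitization with $\beta=O\big(k^{1/2+(7680/c)^2}/\alpha\big)$.*

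### 5.1 The Construction

Let
$$m=\lceil4\ln(1000k)\rceil,\qquad\eta=\max\{(7680/c)^2,\,1/m\},\qquad J=\lceil\log_2n\rceil.$$
Draw a Gaussian projection $\Pi$ to $\Re^m$. For each level $0\le j\le J$, put $R_j=2^{-j}$ and proceed as follows.

1. Draw a homogeneous Poisson process of *buckets* in $\Re^m$, with seven buckets expected in a ball of radius $R_j$. Keep those within $\|\Pi\|+1$ of the origin.
2. Independently assign each $p\in P$ to a uniformly random bucket within $R_j$ of $\Pi p$, if there is one.
3. Publish the count of each bucket and the total number of assigned points, each with noise $\mathrm{Lap}(3/\alpha_j)$, where $\alpha_j=\alpha2^{-j/2}/4$.

The matrix and the buckets are published too. They do not depend on $P$, so privacy follows from Fact A.1.

If $\mathrm{dist}(0,Q)>2$, answer $\frac32n\,\mathrm{dist}(0,Q)$, which lies in $[Q(P),3Q(P)]$. Otherwise call a level $j$ bucket *near* if it is within $R_j\sqrt{1+\eta}$ of $\Pi Q$. Let $T_j$ be the noisy total minus the noisy counts of the near buckets, and answer $F(Q)=32\sum_jR_jT_j$.

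### 5.2 Analysis

PROOF OF THEOREM 5.1. Assume $\mathrm{dist}(0,Q)\le2$. Call $p$ *far at level $j$* if it is assigned to a bucket that is not near. Without noise, $\sum_jR_jT_j$ equals
$$S=\sum_jR_j\cdot\#\{p:\ p\text{ is far at level }j\}.$$

*An upper bound on $S$.* Fix $\Pi$ and $p$. Let $v$ be the vector to $\Pi p$ from its nearest point in $\Pi Q$, and let $h=\|v\|$. If $p$ is assigned at level $j$, its bucket is $\Pi p+u$ with $u$ uniform in the ball of radius $R_j$. When $h\le\sqrt\eta R_j/2$, being far requires $2\langle u,v\rangle>\frac34\eta R_j^2$. We have $\mathbb E\langle u,v\rangle^2\le R_j^2h^2/m$ and $\eta m\ge1$, so Chebyshev's inequality gives
$$\Pr[p\text{ is far at level }j\mid\Pi]\le\min\{1,\,8h^2/(\eta R_j^2)\}.$$
For larger $h$ this bound is trivial. Summing over levels, the expected contribution of $p$ to $S$ is at most $12h/\sqrt\eta$. Also $\mathbb E h\le\mathrm{dist}(p,Q)$. By Markov's inequality, with probability $0.95$,
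$$32S\le7680\,Q(P)/\sqrt\eta\le c\,Q(P).$$

*A lower bound on $S$.* Let $r_p=\mathrm{dist}(p,Q)\le3$. The points with $r_p<8\cdot2^{-J}$ have total cost at most $8$. Every other point has a level $j\le J$ with $r_p/16<R_j\le r_p/8$. By Fact A.3, $\mathrm{dist}(\Pi p,\Pi Q)\ge r_p/2\ge4R_j$ except with probability $ke^{-m/4}\le1/1000$. The point is assigned at this level except with probability $e^{-7}<1/1000$. If both events occur, it is far at level $j$. By Markov's inequality, with probability $0.996$ the points for which this fails carry at most half of the remaining cost. Then $32S\ge Q(P)-8$.

*The noise.* The expected number of near buckets at a level is at most $7k(1+\eta)^{m/2}$. The noise in $F(Q)$ therefore has second moment
$$O\Big(ke^{\eta m/2}\sum_j4^{-j}\alpha_j^{-2}\Big)=O\big(ke^{\eta m/2}/\alpha^2\big).$$
With probability $0.9$ it is $O(\sqrt k\,e^{\eta m/4}/\alpha)$, which is within the stated bound. The three failure probabilities sum to less than $1/4$. □

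## 6. A LOWER BOUND FOR ALL PER-QUERY SANITIZATIONS

**THEOREM 6.1.** *There are absolute constants $a>0$ and $c_0>1$, and a constant $a_c>0$ for each $c\ge1$, with the following property. If $n\ge k\ln(3k)/\alpha$, then every $(\alpha,c,\beta)$ per-query sanitization satisfies*
$$\beta\ge\frac{a_c}{\alpha}\;k^{1/2-1/d}\,\min\{k,2^d\}^{a/c^2}.\tag{4}$$
*If also $c\le c_0$, then*
$$\beta\ge\frac a\alpha\,\min\big\{k\ln k,\ 2^{ad}\,k^{1/2-1/d}\big\}.\tag{5}$$

For $d\ge\log_2k$ we have $k^{-1/d}\ge1/2$, and the last two rows of the table follow. Inequality (5) also shows that the factor exponential in $d$ in Theorem 4.1 is necessary for small $\epsilon$.

**Overview of the Proof.**

We choose random points $x_1,\dots,x_N$ and put $t$ copies of each in $P$. We then define random queries $Q_0,\dots,Q_N$, where $Q_i$ has centers planted near $x_1,\dots,x_i$. All of these are independent of the coins of the sanitization, so per-query accuracy applies to them.

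Suppose that $Q_0(P)\ge A_0$ and $|Q_0|\le k$ with probability at least $0.95$. Suppose likewise that $Q_N(P)\le A_1$ and $|Q_N|\le k$ with probability at least $0.95$. If the statistical distance between $(F,Q_0)$ and $(F,Q_N)$ is at most $1/4$, then
$$2\beta\ge A_0-cA_1.\tag{6}$$
Otherwise the event "$|Q|\le k$ and $F(Q)\ge A_0-\beta$" would have probability at least $0.7$ for $Q_0$ and at most $0.3$ for $Q_N$.

The task is thus to make each step change the distribution by much less than $1/N$. Planting one center among $k$ directly costs about $1/\sqrt k$. To do better, we remove from the density of the other centers the low degree part of the planted density.

**The Point Set.**

Let $m\le d$ and $U=[B]\times\{-1,1\}^m$. We call $\{b\}\times\{-1,1\}^m$ a *block*. Using (1), identify $(b,y)$ with the point $z_b+ry/\sqrt m$ of the unit ball. Points in different blocks are at distance at least $2r$. Points $x,y$ in the same block are at distance
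$$r\sqrt{2-2\,\mathrm{cor}(x,y)}\le2r,\qquad\text{where }\mathrm{cor}(x,y)=\frac1m\sum_{l=1}^mx_ly_l.\tag{7}$$

### 6.1 The Square Root Bound

**LEMMA 6.2.** *For $n\ge k/\alpha$ and every $c$, we have $\beta=\Omega(\max\{1,k^{1/2-1/d}\}/\alpha)$.*

PROOF. Let $t=\lfloor1/\alpha\rfloor$. Compare $n$ copies of the origin with the input in which $t$ of them are moved to a unit vector, on the query $\{0\}$. If $2\beta<t$, some event has probability at most $1/4$ on the first input and at least $3/4$ on the second. As $e^{\alpha t}<3$, this is impossible. So $\beta\ge t/2$, which also settles the case of bounded $k$.

Now assume $N=\lfloor\sqrt{k-1}/20\rfloor\ge40$. Take $m=1$ and $B=k$. Choose the $x_i$ independently and uniformly from blocks $2,\dots,k$, and pad $P$ with copies of $(1,+1)$. The query $Q_0$ contains $(1,+1)$ and a point $(b,\sigma_b)$ with a uniform sign in each other block. To obtain $Q_i$ from $Q_{i-1}$, move the center in the block of $x_i$ to $x_i$, unless an earlier $x_j$ lies in that block.

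Condition on $F,x_1,\dots,x_{i-1}$, and let $\pi$ be the law of $x_i$. By Fact A.2 it gives each block mass at most $e/(k-1)$. The likelihood ratio of $Q_i$ to $Q_{i-1}$ is
$$1+\sum_{b\text{ unused}}\big(\pi(b,+1)-\pi(b,-1)\big)\sigma_b,$$
and its variance is at most $e/(k-1)$. By Fact A.4 the total statistical distance is at most $\frac N2\sqrt{e/(k-1)}<1/4$.

With probability $0.99$ the $x_i$ lie in distinct blocks, and then $Q_N(P)=0$. With probability $0.99$ at least $N/4$ of them lie outside $Q_0$, and then $Q_0(P)\ge rtN/2$. Apply (6). □

### 6.2 Compensated Planting

For $f:U\to\Re$ write $\int f=2^{-m}\sum_{y\in U}f(y)$, so each block has mass one. For $\lambda\ge0$ let $\mathrm{Poi}(\lambda)$ be the random multiset in which the multiplicities of the points $y$ are independent Poisson variables with means $2^{-m}\lambda(y)$.

Fix reals $0<\rho<1$, $\ell\ge0$ and $\kappa\ge1$. For $x,y$ in the same block, with $\chi_S(y)=\prod_{l\in S}y_l$, define
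$$T_x(y)=\prod_{l=1}^m(1+\rho x_ly_l)=\sum_{S\subseteq[m]}\rho^{|S|}\chi_S(x)\chi_S(y).$$
Let $L_x(y)$ be the part of this sum with $|S|\le\ell$, and let $K_x=T_x-L_x$. All three functions are zero outside the block of $x$. The function $T_x$ is the density of a copy of $x$ whose bits are flipped independently with probability $(1-\rho)/2$. We have $\int T_x=\int L_x=1$. Put
$$M=\max_y|L_x(y)|=\sum_{j\le\ell}\binom mj\rho^j,\qquad V=\int L_x^2=\sum_{j\le\ell}\binom mj\rho^{2j}\le M.$$
We assume from now on that $M\le\kappa/6$.

We use two kinds of planting at $x$. Each adds one point in expectation.

- *Order $s=1$:* one sample from $T_x$.
- *Order $s=2$:* two independent samples from $T_x$ if a fair coin shows heads, and none otherwise.

Let $\lambda\ge\kappa/3$ on $U$. Call a block *open* if $\lambda\ge\kappa/2$ throughout it. For $x$ in an open block, let $\nu_x$ be the law of $\mathrm{Poi}(\lambda-L_x)$ together with an independent planting of order $s$ at $x$. For other $x$, let $\nu_x$ be the law of $\mathrm{Poi}(\lambda)$.

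**LEMMA 6.3.** *Let $\pi$ be a distribution on $U$ with $\pi(x)\le D/|U|$ for all $x$. The statistical distance between $\sum_x\pi(x)\nu_x$ and $\mathrm{Poi}(\lambda)$ is $O(D\sqrt{\Delta_s/B})$, where*
$$\Delta_1=\frac{\rho^{2\ell}}\kappa+\frac{M^2}{\kappa^2},\qquad\Delta_2=\frac{\rho^{2\ell}}\kappa+\frac{\rho^\ell(1+\rho^3)^m}{\kappa^2}+\frac{V^3+MV+(1+3\rho^4)^m}{\kappa^3}.$$

PROOF. Let $R_x$ be the likelihood ratio of $\nu_x$ to $\mathrm{Poi}(\lambda)$. By Fact A.4 it suffices to show that
$$\mathrm{Var}\Big(\sum_x\pi(x)R_x\Big)=\sum_{x,x'\text{ in open blocks}}\pi(x)\pi(x')\big(\mathbb E[R_xR_{x'}]-1\big)\tag{8}$$
is $O(D^2\Delta_s/B)$. Here the variance and expectation are over $Y\sim\mathrm{Poi}(\lambda)$.

*An exact formula.* Define
$$\langle g,h\rangle=\int\frac{gh}\lambda,\qquad\mathcal E_g(Y)=e^{-\int g}\prod_{y\in Y}\Big(1+\frac{g(y)}{\lambda(y)}\Big).$$
When $\lambda+g\ge0$, the function $\mathcal E_g$ is the likelihood ratio of $\mathrm{Poi}(\lambda+g)$. The generating function of a Poisson variable gives, for all $g$ and $h$,
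$$\mathbb E[\mathcal E_g\mathcal E_h]=e^{\langle g,h\rangle}.\tag{9}$$
The sum defining this expectation converges absolutely and locally uniformly, also for complex $g,h$. We may therefore compare Taylor coefficients in it.

Let $R_x^{(j)}$ be the likelihood ratio of $\mathrm{Poi}(\lambda-L_x)$ together with exactly $j$ samples from $T_x$. Adding a Poisson number of samples, with mean $u$, adds $uT_x$ to the intensity. Hence
$$\mathcal E_{uT_x-L_x}=e^{-u}\sum_{j\ge0}\frac{u^j}{j!}R_x^{(j)}.$$
The coefficients of $u^0$ and $u^1$ sum to $R_x^{(1)}$. Those of $u^0,u^1,u^2$ sum to $\frac12(R_x^{(0)}+R_x^{(2)})$. For both orders, then, $R_x$ is the sum of the coefficients of $u^0,\dots,u^s$. By (9), $\mathbb E[R_xR_{x'}]$ is the sum of the coefficients of $u^iv^j$, $0\le i,j\le s$, in
$$\exp(g_0+g_1u+g_2v+g_3uv),$$
where
$$g_0=\langle L_x,L_{x'}\rangle,\quad g_1=-\langle T_x,L_{x'}\rangle,\quad g_2=-\langle L_x,T_{x'}\rangle,\quad g_3=\langle T_x,T_{x'}\rangle.$$
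Note that $g_3\ge0$ and $g_0+g_1+g_2+g_3=\langle K_x,K_{x'}\rangle$. Also $\gamma:=\max(|g_0|,|g_1|,|g_2|)\le3M/\kappa\le1$.

Expand the exponential in the variables $g_0,\dots,g_3$. Every monomial of degree at most $s$ is retained. A retained monomial of higher degree contains $g_3$ to some power $j\le s$, and at least $s+1-j$ other factors. For fixed $j$, the coefficients of these monomials sum to at most $e^3$. Therefore
$$\mathbb E[R_xR_{x'}]-1=\sum_{j=1}^s\frac{\langle K_x,K_{x'}\rangle^j}{j!}+O\big(\gamma(\gamma+g_3)^s\big).\tag{10}$$
Only the high degree parts survive in the leading terms. We now bound the contribution of each term of (10) to (8). Let $f=2^m\pi$ on open blocks and $f=0$ elsewhere, so that $f\le D/B$ and $\int f\le1$.

*The linear term.* The symmetric operator $K$ with kernel $K_x(y)$ has eigenvalues $0$ and $\rho^{|S|}$, $|S|>\ell$. The linear term contributes
$$\int\frac{(Kf)^2}\lambda\le\frac3\kappa\,\rho^{2\ell}\int f^2\le\frac{3D\rho^{2\ell}}{B\kappa}.$$

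*The quadratic term, for $s=2$.* Exchanging the order of summation and using orthogonality of the characters,
$$\iint\langle K_x,K_{x'}\rangle^2\,dx\,dx'=\iint\frac{\big(\int K_x(y)K_x(y')\,dx\big)^2}{\lambda(y)\lambda(y')}\,dy\,dy'\le\frac{9B}{\kappa^2}\sum_{|S|>\ell}\rho^{4|S|}.$$
The last sum is at most $\rho^\ell(1+\rho^3)^m$. Multiplying by $(D/B)^2$ gives the second term of $\Delta_2$.

*The remainder.* It vanishes when $x$ and $x'$ lie in different blocks. Its contribution is thus $O(D^2/B)$ times the mean of $\gamma(\gamma+g_3)^s$ over independent uniform $x,x'$ in a uniformly chosen block. Expectations in the rest of the proof refer to this choice.

We have $g_3\le\frac3\kappa\prod_l(1+\rho^2x_lx'_l)$, so
$$\mathbb Eg_3\le3/\kappa,\qquad\mathbb Eg_3^3\le27(1+3\rho^4)^m/\kappa^3.$$
For $s=1$, the bound $\gamma\le3M/\kappa$ now gives $\mathbb E[\gamma(\gamma+g_3)]=O(M^2/\kappa^2)$.

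For $s=2$, use $\gamma(\gamma+g_3)^2\le4(\gamma^3+g_3^3)$. Cauchy–Schwarz gives $|g_0|\le3V/\kappa$. Next, $|g_1|\le3I/\kappa$, where $I=\int T_x|L_{x'}|\le M$. By Jensen's inequality,
$$\mathbb EI^2\le\mathbb E\int T_xL_{x'}^2=V.$$
So $\mathbb E|g_1|^3\le27MV/\kappa^3$, and the same holds for $g_2$. These bounds give the third term of $\Delta_2$. □

### 6.3 The Sequence of Queries

Let $N\le B\kappa/4$, and choose $x_1,\dots,x_N$ independently and uniformly from $U$. Call the points $(b,(1,\dots,1))$ *anchors*. The input $P$ consists of $t$ copies of each $x_i$ and $n-tN$ copies of one anchor.

Start with $\lambda_0\equiv\kappa$. Step $i$ is *active* if the block of $x_i$ is open for $\lambda_{i-1}$. In an active step, put $\lambda_i=\lambda_{i-1}-L_{x_i}$ and let $Z_i$ be a planting of order $s$ at $x_i$. Otherwise put $\lambda_i=\lambda_{i-1}$ and $Z_i=\emptyset$. Since $M\le\kappa/6$, we always have $\lambda_i\ge\kappa/3$.

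Let $Y_i$ be the multiset sum of a fresh sample of $\mathrm{Poi}(\lambda_i)$ and $Z_1,\dots,Z_i$. The query $Q_i$ consists of the points of $Y_i$ and the $B$ anchors. An active step removes one unit of intensity and plants one point in expectation, so $\mathbb E|Y_i|=B\kappa$. Consequently
$$\Pr[|Q_i|>k]\le1/49\qquad\text{whenever }k\ge50B\kappa.\tag{11}$$

**CLAIM 6.4.** *The statistical distance between $(F,Q_0)$ and $(F,Q_N)$ is $O(Ne^{\alpha t}\sqrt{\Delta_s/B})$.*

PROOF. Condition on $F$, $x_1,\dots,x_{i-1}$ and $Z_1,\dots,Z_{i-1}$. This fixes $\lambda_{i-1}$. By Fact A.2, the conditional law $\pi$ of $x_i$ is at most $e^{\alpha t}/|U|$ everywhere. After the fixed multisets $Z_1,\dots,Z_{i-1}$ are removed, $Y_{i-1}$ has law $\mathrm{Poi}(\lambda_{i-1})$ and $Y_i$ has law $\sum_x\pi(x)\nu_x$. Apply Lemma 6.3, average over the conditioning, and sum over $i$. □

**CLAIM 6.5.** *Each step is inactive with probability at most $2^m\exp(-\kappa/(11M))$.*

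PROOF. Fix a block. Until it first ceases to be open, every step that lands in it is active. So if this ever happens, there are $y$ in the block and $j\le N$ with $\sum_{i\le j}L_{x_i}(y)>\kappa/2$.

For fixed $y$ the summands are independent and bounded by $M$, with mean $1/B$ and second moment $V/B$. The means total at most $\kappa/4$ and the variances at most $\kappa M/4$. By Fact A.5, the probability for this $y$ is at most
$$\exp\Big(-\frac{\kappa^2/16}{\kappa M/2+\kappa M/6}\Big)\le\exp\Big(-\frac\kappa{11M}\Big).$$
Take a union bound over $y$. Finally, the block of $x_i$ is independent of $\lambda_{i-1}$. □

For the cost of $Q_0$, note that it is independent of $x_i$. By Hoeffding's inequality and (7), for $0<\sigma<1$,
$$\Pr\big[\mathrm{dist}(x_i,Q_0)<r\sqrt{2-2\sigma}\,\big]\le(\kappa+1)e^{-\sigma^2m/2}.\tag{12}$$

### 6.4 Choosing the Parameters

Below, $o(1)$ refers to $m\to\infty$ with $c$ fixed, and is uniform in $B,d,k,n,\alpha$. We use two observations in both lemmas. The anchors ensure that $\mathrm{dist}(x_i,Q_j)\le2r$ always. Also, if each index $i$ has a property with probability $1-o(1)$, then by Markov's inequality all but $o(N)$ indices have it with probability $1-o(1)$.

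**LEMMA 6.6.** *Let $c\ge1$, $\tau=1/(800c^2)$ and $\kappa=e^{m/10}$. If $m\le d$ is large enough in terms of $c$, $k\ge50B\kappa$ and $n\ge k/\alpha$, then $\beta=\Omega(B^{1/2-1/d}\kappa^{1/2+\tau/4}/\alpha)$.*

PROOF. Use order $s=1$, with
$$\rho=1-\frac1{16c^2},\qquad\ell=\frac m{1000},\qquad t=\lfloor1/\alpha\rfloor,\qquad N=\lfloor\sqrt B\,\kappa^{1/2+\tau/4}\rfloor.$$
The entropy bound on binomial sums gives $M\le e^{m/100}=\kappa^{0.1}$. So for large $m$ we have $M\le\kappa/6$, $N\le B\kappa/4$ and $tN\le n$. Since $\rho^{2\ell}\le\kappa^{-\tau}$, we get $\Delta_1=O(\kappa^{-1-\tau})$. The distance in Claim 6.4 is therefore $O(\kappa^{-\tau/4})=o(1)$.

By (12) with $\sigma=1/2$, we may take $A_0=(1-o(1))rtN$. By Claim 6.5 and Hoeffding's inequality, with probability $1-o(1)$ step $i$ is active and its planted point has correlation at least $1-1/(8c^2)$ with $x_i$. Then $\mathrm{dist}(x_i,Q_N)\le r/(2c)$. So we may take $A_1=(1/(2c)+o(1))rtN$. Now (11) and (6) give $2\beta\ge(1/2-o(1))rtN$. □

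**LEMMA 6.7.** *Let $\rho=10^{-20}$, $c\le c_0:=1+\rho/16$ and $\kappa=e^{\rho^2m/400}$. If $m\le d$ exceeds an absolute constant, $k\ge50B\kappa$ and $n\ge k\ln k/\alpha$, then $\beta=\Omega(B^{1/2-1/d}\kappa\ln\kappa/\alpha)$.*

PROOF. Use order $s=2$. Define $\ell$ by $\rho^\ell=\kappa^{-0.55}$, and put
$$t=\Big\lfloor\frac{\ln\kappa}{50\alpha}\Big\rfloor,\qquad N=\lfloor\sqrt B\,\kappa/4\rfloor.$$
Then $tN\le n$ and $e^{\alpha t}\le\kappa^{0.02}$. As $0.55\cdot\log_{10}(4000)/20<0.1$, we have $4000^\ell\le\kappa^{0.1}$. Hence
$$V\le4000^\ell\Big(1+\frac{\rho^2}{4000}\Big)^m\le\kappa^{0.2},\qquad M\le\rho^{-\ell}V\le\kappa^{0.75}.$$
In particular $M\le\kappa/6$ for large $m$. Also $(1+\rho^3)^m\le\kappa^{400\rho}$ and $(1+3\rho^4)^m\le\kappa^{1200\rho^2}$. The three terms of $\Delta_2$ are thus $O(\kappa^{-2.1})$, $O(\kappa^{-2.5})$ and $O(\kappa^{-2.05})$. The distance in Claim 6.4 is
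$$O(\kappa\cdot\kappa^{0.02}\cdot\kappa^{-1.025})=o(1).$$

By (12) with $\sigma=\rho/10$, we may take
$$A_0=\big(\sqrt{2-0.2\rho}-o(1)\big)rtN.$$
For $Q_N$, toss the $N$ planting coins in advance. With probability $1-o(1)$, a fraction $1/2\pm o(1)$ of them show heads. By Claim 6.5 and Hoeffding's inequality, each index $i$ has all of the following properties with probability $1-o(1)$:

- step $i$ is active;
- any points planted in it have correlation at least $0.9\rho$ with $x_i$;
- the anchor of its block has correlation at least $-0.1\rho$ with $x_i$.

For such an index, $\mathrm{dist}(x_i,Q_N)$ is at most $r\sqrt{2-1.8\rho}$ on heads and at most $r\sqrt{2+0.2\rho}$ on tails. By concavity of the square root, we may take
$$A_1=\big(\sqrt{2-0.8\rho}+o(1)\big)rtN.$$
Since $\sqrt{(2-0.2\rho)/(2-0.8\rho)}\ge1+\rho/8$, we have $A_0-c_0A_1\ge(\rho/16)\,rtN$ for large $m$. Apply (11) and (6). □

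PROOF OF THEOREM 6.1. For each of the two lemmas, take the largest integer $m\le d$ with $50\kappa\le k$. Suppose there is no such $m$, or that it is too small for the lemma. Then $d$ or $k$ is bounded by a constant, which depends on $c$ only in the case of (4). The required inequality then follows from Lemma 6.2.

Otherwise put $B=\lfloor k/(50\kappa)\rfloor$. Then $B\le k$ and $B\kappa\ge k/100$, so
$$B^{1/2-1/d}\kappa^{1/2}\ge k^{1/2-1/d}/10.\tag{13}$$

In Lemma 6.6, maximality of $m$ gives $\kappa=\Omega(\min\{k,2^d\}^{1/10})$. Together with (13), this proves (4).

In Lemma 6.7, if $m=d$ then (13) gives $\beta=\Omega(e^{\rho^2d/800}k^{1/2-1/d}/\alpha)$. If $m<d$, maximality gives $B=1$ and $\kappa=\Omega(k)$, so $\beta=\Omega(k\ln k/\alpha)$. This proves (5). □

## APPENDIX

## A. STANDARD TOOLS

**Privacy.**

**FACT A.1 ([7]).** *Suppose that replacing a point changes a vector by at most $\Delta$ in $\ell_1$. Then adding independent $\mathrm{Lap}(\Delta/\alpha)$ noise to its coordinates is $\alpha$-differentially private. Here $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$ and variance $2b^2$. Privacy parameters add under composition and are preserved by post-processing.*

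**FACT A.2.** *Let the input of an $\alpha$-differentially private algorithm contain $t$ copies of a point $x$ that is uniform in a finite set $U$. Let $W$ be side information such that $x$ is independent of $W$ and the other input points, taken jointly. Assume that the algorithm's coins are independent of all of these. Then, given $W$ and the output, each value of $x$ has probability at most $e^{\alpha t}/|U|$.*

PROOF. Apply Definition 2.1 $t$ times and average over the other points. For any two values of $x$, the joint laws of $W$ and the output are then within a factor $e^{\alpha t}$. Bayes' rule gives the claim. □

**Probability.**

**FACT A.3.** *A Gaussian projection $\Pi$ to $\Re^m$ has independent $N(0,1/m)$ entries. For a unit vector $v$ and $0<\epsilon<1$,*
$$\mathbb E\|\Pi v\|\le1,\qquad\Pr[\|\Pi v\|\le1/2]\le e^{-m/4},\qquad\Pr\big[\,|\|\Pi v\|-1|>\epsilon\,\big]\le2e^{-\Omega(\epsilon^2m)}.$$

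**FACT A.4.** *If $R$ is the likelihood ratio of $\nu$ to $\mu$, their statistical distance is $\frac12\mathbb E_\mu|R-1|\le\frac12\sqrt{\mathrm{Var}_\mu R}$.*

**FACT A.5 ([9]).** *Let $X_1,\dots,X_N$ be independent with mean zero, $X_i\le M$, and total variance at most $\sigma^2$. For $h>0$,*
$$\Pr\Big[\max_{j\le N}\sum_{i\le j}X_i\ge h\Big]\le\exp\Big(-\frac{h^2}{2\sigma^2+2Mh/3}\Big).$$
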